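# The Limits of Coordinatewise Adaptivity: Dimension-Free Trade-offs across Noise Levels and Tail Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam updates each coordinate from that coordinate's own gradient history, a design often credited with adapting to the size and tails of gradient noise. We prove limits on this adaptation for *every* coordinatewise optimizer, whatever its memory, schedule, or randomization. We consider smooth objectives and adapted noise whose Euclidean norm has a bounded conditional $p$-th moment, $1<p\le2$. The risk is the expected average squared gradient norm over $T$ queries, in the worst case over all dimensions.

Under finite variance, every coordinatewise optimizer is matched within a factor $\mathcal O(\log^3T)$, at all noise levels at once, by SGD with one constant stepsize. Under heavy tails, no coordinatewise optimizer is rate-optimal for two different indices. If it is optimal at $p_0$, its best possible rate at $p<p_0$ is exactly $T^{-2p_0(p-1)/(p(3p_0-2))}$. In particular, the finite variance rate $T^{-1/2}$ rules out anything faster than $T^{-(p-1)/p}$. When all coordinates use the same rule, these lower bounds also hold for oracles driven by i.i.d. samples. In contrast, given the smoothness constant and initial gap, $\mathcal O(\log T)$ global restart signals suffice to attain the optimal rates simultaneously, up to logarithms.

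## 1 Introduction

Measurements in deep learning suggest that gradient noise can have very heavy tails (Şimşekli et al., 2019; Zhang et al., 2020). A standard model bounds its $p$-th moment by $\sigma^p$ for some $p\in(1,2]$. If $(\sigma,p)$ is known, the squared gradient norm can be driven down at the optimal rate $T^{-2(p-1)/(3p-2)}$. In practice neither parameter is known, and one hopes that an adaptive method will find the right amount of averaging by itself.

Jin et al. (2027) tested this hope on Adam with $\beta_2=1-1/T$ in fixed dimension. Up to logarithms, its best rate is $T^{-(p-1)/p}$ for $p\ge4/3$. The rate deteriorates below $4/3$, and polynomial decay ends at $p=6/5$. Their lower bound pushes Adam uphill with frequent small errors, which are centered by rare large ones.

Such a result concerns one update formula. It leaves open whether a different accumulator, a clipping rule, or a learned per-parameter network would adapt successfully. Oracle lower bounds do not decide this, because a coordinatewise method tuned to $(\sigma,p)$ does attain the optimal rate. What is needed is a comparison between the behaviors of one unknown algorithm on two different noise classes.

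We obtain such a comparison by *replay*. An optimizer that does well on one class must make many coordinates respond, one after another, to short gradient signals. We replay these signals as pure noise on a quadratic, and center them with the rare compensators of Jin et al. A coordinate that sees only its own history responds as before, and now it moves away from the minimizer.

We use the assumptions and performance measure of Jin et al., with the worst case taken over dimensions as well. Our contributions are as follows.

- **A lower bound for all coordinatewise optimizers.** Theorem 3 converts a risk guarantee on one noise class into a risk lower bound on any other. Under finite variance, it shows that constant-stepsize SGD already realizes every achievable trade-off between noise levels, up to $\log^3T$. An optimizer with noiseless risk $\mathcal O(1/T)$ has risk $\Omega(1)$ at every fixed positive noise level.

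- **The exact cost of a wrong tail index.** For a coordinatewise optimizer that is rate-optimal at $p_0$, we determine the best possible rate at every $p<p_0$, with no logarithmic gap. Coordinatewise median-of-means descent with a fixed batch size attains it.

- **A separation.** The same median steps, supplemented by $\mathcal O(\log T)$ global restarts, attain the tuned rate up to $\log^3T$ without knowing $\sigma$ or $p$. The obstruction is therefore the absence of communication between coordinates.

## 2 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from $\mathbf x_0=0$. For $0\le t<T$, the optimizer queries $\mathbf x_t$ and receives
$$g_t=\nabla f(\mathbf x_t)+\xi_t .$$
Before query $t$ it may draw a seed $\omega_t$, independent of the past. The history $\mathscr F_{t-1}$ contains $\omega_0,\dots,\omega_t$ and all earlier oracle draws. The objective and the oracle policy are fixed before the run.

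### 2.1 Coordinatewise optimizers

An optimizer $\mathsf A$ is **coordinatewise** if, in each dimension, there are measurable maps $A_{t,i}$ with
$$x_{t,i}=A_{t,i}(\omega_0,\dots,\omega_t;\ g_{0,i},\dots,g_{t-1,i}).\tag{1}$$
The maps may depend on $T$, $d$, the constants $L,\Delta$ below, and any guess about the noise. The optimizer is **symmetric** if $A_{t,i}$ does not depend on $i$.

SGD, AdaGrad, RMSProp, Adam, AdamW, and Lion are symmetric coordinatewise optimizers under any preset schedule. They remain so with elementwise clipping. Clipping by the global gradient norm falls outside (1).

Define the estimate $\operatorname{Med}_n(\mathbf x)$ as follows: query $\mathbf x$ in five consecutive batches of size $n$, and return the coordinatewise median of the five batch means.

> **Algorithm 1: Median descent with batch size $n$.**
> Starting from $0$, repeat $\mathbf x\leftarrow\mathbf x-\operatorname{Med}_n(\mathbf x)/L$ until $T$ queries have been made.

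Algorithm 1 is symmetric and coordinatewise.

**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $q=p/(p-1)\ge2$ and $q_0=p_0/(p_0-1)$.

### 2.2 Technical assumptions

Fix $L,\Delta>0$.

**Assumption 1** (Initial gap). $f(0)-\inf f\le\Delta$.

**Assumption 2** (Smoothness). $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Noise class $(\sigma,p)$). Almost surely, $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^p\mid\mathscr F_{t-1}]\le\sigma^p$ for all $t$. Here $\sigma\ge0$ and $1<p\le2$.

A **sampling oracle** is the special case $g_t=G(\mathbf x_t,\zeta_t)$, where $G$ is a fixed map and the $\zeta_t$ are i.i.d. and independent of the seeds.

**Performance measure.** The risk of $\mathsf A$ is
$$\mathcal R_{\mathsf A}(\sigma,p)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2 ,$$
where the supremum is over all dimensions, objectives, and oracles satisfying Assumptions 1–3. The noiseless risk is written $\mathcal R_{\mathsf A}(0)$.

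### 2.3 Parameter settings

The tuned batch size and tuned rate of a class are
$$B_*(\sigma,p)=\max\Big\{1,\Big(\frac{\sigma^2T}{L\Delta}\Big)^{\frac q{q+2}}\Big\},\qquad \mathcal R_*(\sigma,p)=\frac{L\Delta\,B_*(\sigma,p)}T.\tag{2}$$
They satisfy
$$\sigma^2B_*^{-2/q}\le\mathcal R_*,\qquad\text{with equality if }B_*>1.\tag{3}$$
For fixed $\sigma>0$ we have $\mathcal R_*\asymp T^{-2(p-1)/(3p-2)}$. This matches the known oracle lower bounds: see Arjevani et al. (2023) for $p=2$, and Zhang et al. (2020) and Liu & Zhou (2025) for zero-respecting methods under heavy tails. We call an optimizer *rate-optimal* on a class if its risk there is $\mathcal O(\mathcal R_*)$.

## 3 Main Results

### 3.1 The replay method

The lower bound uses the coordinatewise structure only through the following fact, which is immediate from (1) by induction.

**Lemma 1** (Replay). *Consider two runs of a coordinatewise optimizer in the same dimension with the same seeds, and let $\mu\in\mathbb R$. Suppose coordinate $i$ receives $\mu x_{t,i}+e_t$ in the first run and $\mu x'_{t,i}+e'_t$ in the second. If $e_t=e'_t$ for all $t<s$, then $x_{t,i}=x'_{t,i}$ for all $t\le s$. For a symmetric optimizer, the same holds for two different coordinates.*

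In the first run, $e_t$ will come from a nonconvex term of the objective that the optimizer must follow. In the second run it will be noise. If $b$ is a predictable vector and $Y$ is a fresh Bernoulli variable with mean $\alpha$, then
$$\xi=(1-Y/\alpha)\,b\tag{4}$$
is centered, equals $b$ with probability $1-\alpha$, and has conditional $L^p$ norm at most $2\alpha^{-1/q}\|b\|$. A signal of size $\varepsilon$ lasting $n$ steps can therefore be replayed on about $\sigma^2n^{-2/q}/\varepsilon^2$ coordinates at once.

The main task is to extract suitable signals from an arbitrary optimizer. They must not overlap in time, and each must displace its coordinate for about as many steps as it lasts.

### 3.2 Upper bounds

**Theorem 1** (Fixed batch size). *If $5n\le T$, Algorithm 1 satisfies, for all $(\sigma,p)$,*
$$\mathcal R(\sigma,p)\le\frac{10L\Delta n}T+1260\,\sigma^2n^{-2/q}.\tag{5}$$

Taking $n=\lceil B_*\rceil$ gives the tuned rate on one class. The next method attains it on all classes together, up to logarithms. Put $m=1+\lfloor\log_2(T/5)\rfloor$ and $\Gamma_s=2^{13+s}mL\Delta$.

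> **Algorithm 2: Median descent with global restarts.**
> For stages $s=0,\dots,m-1$, set $\mathbf x\leftarrow0$ and $S\leftarrow0$, and repeat the following round.
> 1. Draw $l\in\{s,\dots,m-1\}$ with probability proportional to $2^{-l}$.
> 2. Set $\hat g\leftarrow\operatorname{Med}_{2^l}(\mathbf x)$ and $S\leftarrow S+2^l\|\hat g\|^2$.
> 3. If $S>\Gamma_s$, end the stage. Otherwise set $\mathbf x\leftarrow\mathbf x-\hat g/L$.
>
> In stage $m$, query $0$ repeatedly. Stop after $T$ queries in total.

The only information a coordinate receives about the others is the timing of at most $m$ restarts.

**Theorem 2** (Adaptation with restarts). *There is a universal $C$ such that Algorithm 2 satisfies*
$$\mathcal R(\sigma,p)\le C\log^3(eT)\,\mathcal R_*(\sigma,p)$$
*simultaneously for all classes with $B_*(\sigma,p)\le T/10$.*

On the excluded classes $\mathcal R_*>L\Delta/10$, so staying at the origin already attains the tuned rate.

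### 3.3 Lower bound

**Theorem 3** (Trade-off between any two noise classes). *There is a universal $c_0\in(0,1/10]$, and for each $p_0\in(1,2]$ a constant $c>0$, with the following property. Let $\mathsf A$ be coordinatewise, and suppose that $r>0$ satisfies*
$$\mathcal R_{\mathsf A}(\sigma_0,p_0)\le r\le\frac{c_0L\Delta}{\log(eT)}.$$
*Put $B=Tr/(L\Delta)$ and $\nu=\max\{1,(\sigma_0^2/r)^{q_0/2}\}$. Then $B\ge c$, and for every $\sigma\ge0$ and $p\in(1,2]$,*
$$\mathcal R_{\mathsf A}(\sigma,p)+r\ \ge\ \frac{c\,\sigma^2\,\nu^{1-2/q}}{B\,\log^3(e+B/\nu)}.\tag{6}$$
*The bound is witnessed by an isotropic convex quadratic whose minimizer is $\mathbf x_0$.*

*If $\mathsf A$ is symmetric, the theorem also holds with both risks restricted to sampling oracles, with a different witness.*

Here $B$ is the number of queries the optimizer can afford per gradient step. The quantity $\nu$ is the number of queries needed to detect a gradient of size $\sqrt r$ in the reference class.

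**Corollary 1** (SGD realizes every finite variance trade-off). *There is a universal $C$ such that, for every $T$ and every coordinatewise $\mathsf A$, some constant stepsize $\eta\in[0,1/L]$ satisfies*
$$\mathcal R_{\mathrm{SGD}(\eta)}(\sigma,2)\le C\log^3(eT)\,\mathcal R_{\mathsf A}(\sigma,2)\qquad\text{for all }\sigma\ge0 .$$

**Corollary 2** (Optimality on one class fixes the batch size). *Let $B_0=B_*(\sigma_0,p_0)$, $r_0=\mathcal R_*(\sigma_0,p_0)$, and $\Lambda\ge1$. Suppose $\mathsf A$ is coordinatewise and $\mathcal R_{\mathsf A}(\sigma_0,p_0)\le\Lambda r_0\le c_0L\Delta/\log(eT)$. Then, for all $(\sigma,p)$,*
$$\mathcal R_{\mathsf A}(\sigma,p)\ge c\,\Lambda^{-q_0-1}\sigma^2B_0^{-2/q}-\Lambda r_0,\tag{7}$$
*where $c>0$ depends only on $p_0$. Algorithm 1 with $n=\lceil B_0\rceil$ has risk at most $1260\,\sigma^2B_0^{-2/q}+20r_0$.*

**Corollary 3** (Exact exponents). *Fix $L,\Delta,\sigma>0$, and let $\mathsf A=\mathsf A_T$ be coordinatewise.*

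*(a) Let $1<p<p_0\le2$. If $\mathsf A$ is rate-optimal on $(\sigma,p_0)$, then*
$$\mathcal R_{\mathsf A}(\sigma,p)=\Omega\Big(T^{-\frac{2p_0(p-1)}{p(3p_0-2)}}\Big).$$
*This is polynomially slower than $\mathcal R_*(\sigma,p)$. One instance of Algorithm 1 is rate-optimal on $(\sigma,p_0)$ and attains this rate for every $p<p_0$.*

*(b) If $\mathcal R_{\mathsf A}(0)=\mathcal O(1/T)$, then $\mathcal R_{\mathsf A}(\sigma,p)=\Omega(1)$ for every $p\in(1,2]$.*

*If a hypothesis holds up to polylogarithmic factors, so does the corresponding lower bound.*

For symmetric optimizers, all three corollaries also hold with risks restricted to sampling oracles.

**Comparison of the upper and lower bounds.** For fixed $L,\Delta,\sigma>0$, the rates are as follows.

| Optimizers | Risk at index $p$ |
|---|---|
| Coordinatewise, rate-optimal without noise | best possible: $\Theta(1)$ |
| Coordinatewise, rate-optimal at $p_0=2>p$ | best possible: $\Theta(T^{-(p-1)/p})$ |
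| Algorithm 1 tuned to $p$ | $\mathcal O(T^{-2(p-1)/(3p-2)})$ |
| Algorithm 2, not knowing $(\sigma,p)$ | $\mathcal O(T^{-2(p-1)/(3p-2)}\log^3T)$ |

The exponent in the second row is the one Jin et al. (2027) found for Adam in fixed dimension when $p\ge4/3$. No coordinatewise rule with a dimension-free $T^{-1/2}$ guarantee under finite variance can improve on it uniformly in the dimension. Adam's further loss below $4/3$ and its failure at $6/5$ are avoidable, since Algorithm 1 keeps this exponent for all $p>1$.

**Scope.** The lower bound has three restrictions.

- It charges every query, so it does not cover methods judged only by a separately selected output.
- Its dimension grows with the horizon. For fixed $L,\Delta,\sigma$, the proof uses $d=\mathcal O(T^2\log T)$.
- Its noise moves between coordinates. It is therefore compatible with guarantees stated through a sum of fixed per-coordinate noise bounds.

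## 4 Proof Sketch

### 4.1 Upper bounds

**Step 1: A dimension-free median.** If three of five batch means are accurate in Euclidean norm, so is their coordinatewise median. This gives mean squared error $\mathcal O(\sigma^2n^{-2/q})$, and the descent inequality gives Theorem 1 (Appendix B.1).

**Step 2: Detecting a batch that is too small.** In Algorithm 2, occasional large batches expose gradients that small batches miss. A stage with too small a batch ends before its cost is large. A stage with a sufficient batch ends with probability at most $1/4$ (Appendix B.2).

### 4.2 Lower bound

**Step 1: Force sequential responses.** Add to a quadratic a chain of $N\asymp T/B$ links. Small risk on the quadratic alone makes spontaneous moves rare. Small risk on the chain then forces the links to rise in order, typically after $\Omega(\nu)$ steps of waiting each (Appendix C.2).

**Step 2: Find links that are cheap to replay.** A link receives a signal only while it or its predecessor is high. The number of high steps cannot double from each link to its predecessor throughout a block of logarithmic length. A typical block therefore contains a link whose signal lasts at most a constant times as long as its displacement (Appendix C.3).

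**Step 3: Replay.** Different blocks are active at different times, so the whole noise budget can be spent on copies of one link at a time. Each block contributes about $\sigma^2n^{-2/q}$ to the squared gradient for $n\gtrsim\nu$ steps. Summing over blocks gives (6) (Appendix C.4).

## 5 Related Work

The closest work is Jin et al. (2027), from which we take the setting and the use of rare compensators to steer an adaptive method. Liu (2026) analyzes AdaGrad for $p>4/3$ and gives an algorithm-specific lower bound. Jiang (2027) finds the threshold $6/5$ for AdaGrad-Norm on fixed problems. Motivated by a question of Yu et al. (2026), Kim & Fan (2026) prove an $\ell_1$ lower bound in growing dimension for Adam with a shared offset and arbitrary predictable scalar hyperparameters. They also show that offsets chosen from known coordinate scales restore the optimal rate. Each of these lower bounds uses the algebra of a particular update.

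Under finite variance, AdaGrad-Norm adapts to the noise level through the global gradient norm (Ward et al., 2019; Faw et al., 2022). Corollary 1 shows that a dimension-free guarantee of this kind, for our risk, requires communication between coordinates. When $p$ is unknown, Liu & Zhou (2025) and Hübler et al. (2025) obtain the gradient norm rate $T^{-(p-1)/(2p)}$ for normalized methods. Its square is the barrier in Corollary 3(a) with $p_0=2$. Costs of adaptation are also known in convex optimization (Carmon & Hinder, 2024) and heavy-tailed bandits (Genalti & Metelli, 2026).

Our chain is a variant of that of Carmon et al. (2020), with the Bernoulli masking of Arjevani et al. (2023). Arguments based on identical local views are classical in distributed computing (Fischer et al., 1986) and uncoupled dynamics (Hart & Mas-Colell, 2003). The upper bounds use standard tools: median-of-means estimation (Nemirovski & Yudin, 1983; Puchkin et al., 2024) and a geometric search over parameters (see Attia & Koren, 2024). The new ingredient is the extraction and replay of signals from an arbitrary optimizer.

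## 6 Conclusion

For dimension-free bounds on the average squared gradient, coordinatewise rules adapt to the noise level no better than SGD, up to logarithms, and cannot be rate-optimal at two tail indices. Logarithmically many global restarts remove both obstructions. Our bounds are tight up to logarithms for $p=2$, and tight up to constants in Corollary 3(a). We have not determined whether (6) is tight when $p<2$ and the optimizer is polynomially suboptimal on the reference class.

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

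M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, and R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*, 2022.

M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1986.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.

F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

R. Jin, H. Zhou, X. Bai, and Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2027.

J. Kim and C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.

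Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. *ICML*, 2026.

Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Puchkin, E. Gorbunov, N. Kutuzov, and A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.

U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. J. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

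## A Quantifiers and Notation

Constants $C$ are universal and may change between lines. Smoothness gives, for all $\mathbf x$ and $\hat g$,
$$f(\mathbf x-\hat g/L)\le f(\mathbf x)-\frac{\|\nabla f(\mathbf x)\|^2-\|\hat g-\nabla f(\mathbf x)\|^2}{2L}.\tag{8}$$
In particular, $\|\nabla f(0)\|^2\le2L\Delta$. A Bernoulli variable $Z$ with mean $\theta$ satisfies $\|Z/\theta\|_{L^p}=\theta^{-1/q}$.

If the query budget expires during a round of Algorithm 1 or 2, we complete that round with noiseless responses for the purpose of analysis. This does not change the first $T$ queries.

## B Proofs of the Upper Bounds

### B.1 Median descent

**Lemma 2.** *Conditionally on the history before its first query, $\hat g=\operatorname{Med}_n(\mathbf x)$ satisfies*
$$\mathbb E\|\hat g-\nabla f(\mathbf x)\|^2\le630\,\sigma^2n^{-2/q}.$$

*Proof.* Assume $\sigma>0$ and put $a=\sigma n^{1/p}$. Within one batch, split each $\xi_t$ according to whether $\|\xi_t\|\le a$, and center both parts conditionally. By martingale orthogonality, the sum of the small parts has second moment at most $n\sigma^pa^{2-p}=a^2$. The sum of the large parts has expected norm at most $2n\sigma^pa^{1-p}=2a$. Hence the error $E_j$ of the $j$-th batch mean satisfies
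$$\mathbb E\|E_j\|\le u:=3\sigma n^{-1/q},$$
conditionally on the history before that batch.

Call a batch bad if $\|E_j\|>y$. By Markov's inequality and successive conditioning, at least three batches are bad with probability at most $10(u/y)^3$.

Let $e=\hat g-\nabla f(\mathbf x)$. For each coordinate $i$, at least three batches have $|E_{j,i}|\ge|e_i|$. If at most two batches are bad, one of these three is not bad, so
$$\|e\|^2\le\sum_{j\text{ not bad}}\|E_j\|^2\le5y^2.$$
Therefore
$$\mathbb E\|e\|^2\le5\int_0^\infty2y\min\{1,10u^3/y^3\}\,dy=15\cdot10^{2/3}u^2\le70u^2.\qquad\square$$

*Proof of Theorem 1.* There are $K=\lceil T/(5n)\rceil\le2T/(5n)$ rounds. By (8) and Lemma 2, the expected sum of squared gradient norms at their query points is at most $2L\Delta+630K\sigma^2n^{-2/q}$. Multiply by $5n/T$. $\square$

### B.2 Global restarts

*Proof of Theorem 2.* Put $v_l=630\,\sigma^22^{-2l/q}$. The sequence $v_l$ is nonincreasing, and $2^lv_l$ is nondecreasing because $q\ge2$. Let $s_*\ge0$ be the least integer with $2^{s_*}\ge B_*$. Since $2^{m-1}>T/10$, we have $s_*\le m-1$. By (2) and (3),
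$$v_{s_*}\le630\,\mathcal R_*,\qquad T\mathcal R_*\le2^{s_*}L\Delta\le2T\mathcal R_*.\tag{9}$$

Fix a stage $s<m$ and condition on the history before its first level is drawn. Sums below run over its rounds that begin within the budget. Let $G_k$ be the true gradient norm in round $k$, and let $l_k$ and $\hat g_k$ be that round's level and estimate. There are at most $T/2^{s+1}$ such rounds, and $\sum_k2^{l_k}\le T/2$.

A round that does not end the stage has $\|\hat g_k\|\le\delta:=(\Gamma_s/2^s)^{1/2}$, so $G_{k+1}\le G_k+\delta$. In particular, $Q=\mathbb E\sum_kG_k^2$ is finite.

Level $l$ has probability between $2^{s-l-1}$ and $2^{s-l}$. It is drawn after both $G_k$ and the existence of round $k$ are determined. Hence
$$\mathbb E\sum_k2^{l_k}G_k^2\le m2^sQ.\tag{10}$$
The *cost* of the stage, meaning its expected contribution to $\sum_t\|\nabla f(\mathbf x_t)\|^2$, is thus at most $5m2^sQ$.

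**Stages $s\ge s_*$.** Sum (8), including a hypothetical step in the last round. By Lemma 2 and (9),
$$Q\le2L\Delta+v_{s_*}T/2^{s+1}\le317L\Delta .$$
By (10), the final value of $S$ has expectation at most
$$2m2^sQ+v_{s_*}T\le1264\,m2^sL\Delta\le\Gamma_s/4.$$
So the stage triggers a restart with probability at most $1/4$, and stage $s$ is reached with probability at most $4^{s_*-s}$.

Its cost is at most $Cm2^sL\Delta$. The same bound holds for stage $m$, whose cost is at most $2L\Delta T\le10\cdot2^mL\Delta$. Summing the geometric series, these stages cost at most $CmT\mathcal R_*$ in total.

**Stages $s<s_*$.** Put $A=8v_s+16\delta^2$. If $G_k^2>A$, Lemma 2 and Markov's inequality show that $\|\hat g_k\|\ge G_k/2>\delta$ with conditional probability at least $1/2$. In that event the stage ends.

The first round has squared gradient norm at most $2L\Delta\le A$. If round $k+1$ exists and $G_{k+1}^2>2A$, then $G_k^2>A$ and $G_{k+1}\le5G_k/4$. Consequently
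$$\mathbb E\sum_kG_k^2\mathbf 1_{\{G_k^2>2A\}}\le\tfrac{25}{32}Q,\qquad\text{so}\qquad Q\le5\,\mathbb E\sum_kG_k^2\mathbf 1_{\{G_k^2\le2A\}}.\tag{11}$$
Rounds with $G_k^2<8v_{s_*}$ contribute at most $4v_{s_*}T/2^s$ to the last sum.

Now suppose $8v_{s_*}\le G_k^2\le2A$. Let $l\in[s,s_*]$ be the least level with $8v_l\le G_k^2$, and put
$$V=16\cdot2^{s_*}v_{s_*}+32\Gamma_{s_*}\le CmT\mathcal R_*.$$
Then $2^lG_k^2\le V$. For $l=s$ this follows from $G_k^2\le2A$, and for $l>s$ from $G_k^2<8v_{l-1}$.

With conditional probability at least $2^{s-l-2}$, level $l$ is drawn and $\|\hat g_k\|\ge G_k/2$. So the conditional expectation of $\min\{1,2^{l_k}\|\hat g_k\|^2/\Gamma_s\}$ is at least
$$2^{s-l-2}\min\Big\{1,\frac{2^lG_k^2}{4\Gamma_s}\Big\}\ge\frac{2^{s-2}G_k^2}V .$$
These capped increments sum to at most $2$ over a stage. The rounds under consideration therefore contribute at most $8V/2^s$ in expectation.

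By (11), $2^sQ\le CmT\mathcal R_*$. Each of the at most $m$ early stages thus costs at most $Cm^2T\mathcal R_*$. Adding all stages and dividing by $T$ proves the theorem. $\square$

## C Proof of the Lower Bound

### C.1 The chain and its parameters

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\Phi(u)=15(\pi/2+\arctan u)$. For $z\in\mathbb R^N$, set $z_0=2$ and
$$H(z)=-\sum_{j=1}^N\psi(z_{j-1})\Phi(z_j).$$
Call link $j$ **high** if $z_j>1$. Let $J(z)\in\{0,\dots,N\}$ be the last high link.

**Lemma 3.** *There is a universal $\kappa\ge1$ such that, for all $N$ and $z$:*

1. *$-\kappa N\le H\le0$, $\ |\partial_jH|\le\kappa$, and $\|I+\nabla^2H\|_{\rm op}\le\kappa$.*
2. *If neither $j-1$ nor $j$ is high, then $\partial_jH(z)=0$.*
3. *If link $N$ is not high, then $\|z+\nabla H(z)\|\ge1$.*

*Proof.* The functions $\psi,\Phi$ are nonnegative and bounded, with bounded first and second derivatives, and $\nabla^2H$ is tridiagonal. This gives the first claim. The second follows from
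$$\partial_jH=-\psi(z_{j-1})\Phi'(z_j)-\mathbf 1_{\{j<N\}}\psi'(z_j)\Phi(z_{j+1}).$$
For the third, take the first $j$ with $z_j<2$. Then $\psi(z_{j-1})=1$, so $z_j+\partial_jH\le z_j-\Phi'(z_j)$. This is at most $-1$, because $\Phi'>0$ everywhere and $\Phi'\ge3$ on $[-1,2]$. $\square$

Under the hypotheses of Theorem 3, set
$$\varepsilon=4\sqrt r,\qquad\lambda=\frac{\kappa\varepsilon}L,\qquad n_0=\max\Big\{1,\Big\lfloor\Big(\frac{\sigma_0}{5\kappa\varepsilon}\Big)^{q_0}\Big\rfloor\Big\},\qquad\theta=\frac1{16n_0-15}.$$
Let $D\ge8$ be the least integer with $2^{D-1}n_0\ge512\kappa^2BD$. Since $B\le T$,
$$n_0\ge\tfrac12(20\kappa)^{-q_0}\nu,\qquad D\le C\log(e+B/n_0)\le C\log(eT).\tag{12}$$

Put $\bar N=T/(16\kappa^2B)=L\Delta/(\kappa^2\varepsilon^2)$. For a small enough universal $c_0$, the hypothesis on $r$ gives $\bar N\ge2D$. Let $M=\lfloor(\bar N-1)/D\rfloor$ and $N=MD+1$. Then
$$\frac{\bar N}4\le N\le\bar N,\qquad M\ge\frac T{64\kappa^2BD},\qquad\frac{8T}M\le2^{D-1}n_0.\tag{13}$$

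Finally, let $K=\lfloor\sigma^2/r\rfloor+1$ and $d=N(T+DK)$. Partition the coordinates into $T+DK$ ordered *chains* of length $N$. All runs below take place in $\mathbb R^d$ and use the same seeds.

### C.2 Reference runs

Let
$$F(\mathbf x)=\frac L{2\kappa}\|\mathbf x\|^2,\qquad\text{so that}\quad\partial_iF(\mathbf x)=\varepsilon x_i/\lambda.$$
Call coordinate $i$ **restless** if $x_{t,i}>\lambda$ for some $t<T$ in the noiseless run on $F$. That instance belongs to the reference class $(\sigma_0,p_0)$, so the expected number of restless coordinates is at most $Tr/\varepsilon^2=T/16$.

Call a chain **quiet** if it contains a restless coordinate with probability at most $1/16$. At most $T$ chains fail this condition, so at least $DK$ chains are quiet.

For a chain $\mathcal C$, write $z=\mathbf x_{\mathcal C}/\lambda$ and define
$$f_{\mathcal C}(\mathbf x)=F(\mathbf x)+\varepsilon\lambda H(z).$$
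By Lemma 3 and (13), this function is $L$-smooth and has initial gap at most $\varepsilon\lambda\kappa N\le\Delta$.

Let $Z_t$ be i.i.d. Bernoulli variables with mean $\theta$, shared by all chains. The reference oracle returns $\nabla F(\mathbf x_t)$ and adds to link $j$ of $\mathcal C$ the *signal* $e_j(z_t,Z_t)$, where
$$e_j(z,Z)=\varepsilon\,\partial_jH(z)\times\begin{cases}Z/\theta,&j=J(z)+1,\\1,&\text{otherwise.}\end{cases}\tag{14}$$
This is an unbiased sampling oracle for $f_{\mathcal C}$. It is noiseless if $n_0=1$. Otherwise its noise has $L^{p_0}$ norm at most
$$\kappa\varepsilon(1+\theta^{-1/q_0})\le5\kappa\varepsilon n_0^{1/q_0}\le\sigma_0.$$
So the instance belongs to the reference class.

Call the resulting run the **reference run** of $\mathcal C$. Let $\tau_j$ be the first $t<T$ at which link $j$ is high, with $\tau_j=\infty$ if there is none. Let $\mathcal E$ be the event that $\mathcal C$ has no restless coordinate and $\tau_N<T$.

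**Lemma 4** (Ordered responses). *For a quiet chain, $\mathbb P(\mathcal E)\ge7/8$. On $\mathcal E$ we have $\tau_1<\dots<\tau_N<T$. Moreover, on $\mathcal E$, for each $j\ge2$ there is a step $t<\tau_j$ at which link $j-1$ is high and $Z_t=1$.*

*Proof.* If $\tau_N=\infty$, Lemma 3(3) gives $\|\nabla f_{\mathcal C}(\mathbf x_t)\|\ge\varepsilon$ at every query. This has probability at most $r/\varepsilon^2=1/16$, which proves the first claim.

Work on $\mathcal E$, and suppose $j\ge2$ and $\tau_j<T$. Link $j$ is not restless. By Lemma 1, it must therefore receive a nonzero signal at some step $t_j<\tau_j$. It is not high at that step, so link $j-1$ is, by Lemma 3(2). Thus $\tau_{j-1}\le t_j<\tau_j$, and downward induction from $j=N$ gives the ordering.

By the ordering, no link beyond $j-1$ is high at step $t_j$, so $J(z_{t_j})=j-1$. Since the signal is nonzero, (14) forces $Z_{t_j}=1$. $\square$

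In particular $N\le T$. With (13), this gives $B\ge1/(64\kappa^2)$, the first assertion of Theorem 3.

### C.3 Links that are cheap to replay

For $1\le h\le M$, *block* $h$ consists of links $(h-1)D+1,\dots,hD$. On $\mathcal E$, for a link $j$ in block $h$, let
$$U_j=\#\{t<\tau_{hD+1}:\text{link }j\text{ is high at step }t\}.$$
Let $\mathcal N$ be the set of numbers $2^ln_0\le8T/M$ with integer $l\ge0$. By (13), $|\mathcal N|\le D$.

For $a\in\{2,\dots,D\}$ and $n\in\mathcal N$, call block $h$ **$(a,n)$-usable** if $\mathcal E$ holds and the link $j=(h-1)D+a$ satisfies
$$U_j\ge n,\qquad U_{j-1}+U_j\le6n.\tag{15}$$

**Lemma 5.** *For each quiet chain there is a deterministic pair $(a,n)$ for which the expected number of $(a,n)$-usable blocks is at least $M/(2D^2)$.*

*Proof.* On $\mathcal E$, the intervals $I_h=[\tau_{(h-1)D+1},\tau_{hD+1})$ are disjoint subsets of $[0,T)$. Also $U_j\le|I_h|$ for every link $j$ of block $h$. Call block $h$ *good* if $\mathcal E$ holds, $|I_h|\le8T/M$, and $U_{hD}\ge n_0$.

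At most $M/8$ blocks violate the length condition. If $\mathcal E$ holds and $U_{hD}<n_0$, Lemma 4 shows that $Z_t=1$ at one of the first $n_0-1$ steps at which link $hD$ is high. Whether a link is high at step $t$ is determined before $Z_t$ is drawn. This event therefore has probability at most $(n_0-1)\theta\le1/16$. The expected number of good blocks is at least
$$M\Big(\frac78-\frac18-\frac1{16}\Big)\ge\frac M2 .$$

In a good block, some link $j$ other than the first has $U_{j-1}\le2U_j$. Otherwise the count of the first link would exceed $2^{D-1}n_0\ge8T/M$. Take the largest such $j$. Then
$$n_0\le U_{hD}\le U_j\le8T/M,$$
so $n\le U_j<2n$ for some $n\in\mathcal N$. This gives (15).

Every good block is thus usable for one of at most $D^2$ pairs, and averaging over pairs finishes the proof. $\square$

There are at least $DK$ quiet chains and at most $D$ values of $n$. Hence some $K$ quiet chains share the same $n$. Fix these chains and this $n$, and write $a_{\mathcal C}$ for the position that Lemma 5 assigns to $\mathcal C$.

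### C.4 The replay oracle

Set
$$\alpha=\frac1{12n},\qquad k=\Big\lfloor\frac{\sigma^2n^{-2/q}}{81\kappa^2\varepsilon^2}\Big\rfloor-1<K .$$
We prove that
$$\mathcal R_{\mathsf A}(\sigma,p)\ge\frac{k\,n\,\varepsilon^2M}{4D^2T}.\tag{16}$$
This is trivial if $k\le0$, so assume $k\ge1$.

For a fixed chain $\mathcal C$, define a vector $\Xi^{\mathcal C}(z,Z,Y)\in\mathbb R^N$ as follows. It is zero if $J(z)\in\{0,N\}$. If $J(z)$ lies in block $h$, its only possibly nonzero entry is at $j=(h-1)D+a_{\mathcal C}$, and equals
$$e_j(z,Z)-\frac Y\alpha\,\varepsilon\,\partial_jH(z).\tag{17}$$

Let $Y_t$ be i.i.d. Bernoulli variables with mean $\alpha$, independent of the seeds and of the $Z_t$. The actual objective is $F$. Select $k$ of the fixed chains. The oracle simulates their reference runs $z^{\mathcal C}_t$. It adds the noise $\Xi^{\mathcal C}(z_t^{\mathcal C},Z_t,Y_t)$ on each selected chain, and no noise elsewhere.

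**Admissibility.** The state $z_t^{\mathcal C}$ depends only on $\omega_0,\dots,\omega_t$ and $Z_0,\dots,Z_{t-1}$, so it is $\mathscr F_{t-1}$-measurable. Both terms in (17) have conditional mean $\varepsilon\partial_jH(z_t^{\mathcal C})$, so the noise is centered. Moreover,
$$\|\xi_t\|\le\sqrt{k+1}\;\kappa\varepsilon\,\big(1+Z_t/\theta+Y_t/\alpha\big).\tag{18}$$
Since $1/\theta\le16n$ and $q\ge2$, its conditional $L^p$ norm is at most $9\kappa\varepsilon\sqrt{k+1}\,n^{1/q}\le\sigma$.

**The actual coordinates follow the reference runs.** Condition on all seeds and all $Z_t$. This fixes the reference runs and leaves the $Y_t$ i.i.d. Consider an $(a_{\mathcal C},n)$-usable block $h$ of a selected chain. Let $j=(h-1)D+a_{\mathcal C}$ and $t<\tau_{hD+1}$. There are two cases.

- If $\partial_jH(z^{\mathcal C}_t)=0$, then the reference signal and the actual noise on link $j$ both vanish.
- Otherwise link $j-1$ or link $j$ is high. Both lie in block $h$, and by Lemma 4 no link beyond that block is high. So $J(z_t^{\mathcal C})$ lies in block $h$. By (17), the actual noise on link $j$ equals the reference signal whenever $Y_t=0$.

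By (15), the second case occurs at most $6n$ times. With probability at least $1-6n\alpha=1/2$, we have $Y_t=0$ at all of these steps. Lemma 1 then shows that the actual coordinate agrees with its reference trajectory up to time $\tau_{hD+1}$.

On that event the coordinate exceeds $\lambda$ at $U_j\ge n$ queries. At each of them, its true partial derivative exceeds $\varepsilon$. Each usable block thus contributes at least $n\varepsilon^2/2$ to the conditional expectation of $\sum_t\|\nabla F(\mathbf x_t)\|^2$.

Different blocks and chains use different coordinates, so their contributions add. Lemma 5 now gives (16).

**Completion.** We have $k\ge\sigma^2n^{-2/q}/(81\kappa^2\varepsilon^2)-2$ and $nM\le8T$. Using also $n\ge n_0$, $q\ge2$, $D\ge8$, and (13),
$$\mathcal R_{\mathsf A}(\sigma,p)\ \ge\ \frac{\sigma^2n^{1-2/q}M}{324\kappa^2D^2T}-\frac{64r}{D^2}\ \ge\ \frac{\sigma^2n_0^{1-2/q}}{20736\,\kappa^4BD^3}-r .$$
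By (12), this is (6), with $c$ depending only on $p_0$.

### C.5 Sampling oracles for symmetric optimizers

The hypothesis on $\mathcal R_{\mathsf A}(\sigma_0,p_0)$ was used only for sampling oracles. It remains to realize (16) with a sampling oracle when $\mathsf A$ is symmetric.

Take one fixed chain $\mathcal C$ and use the objective $f_{\mathcal C}$. Return the reference oracle's response, and add the noise $\Xi^{\mathcal C}(\mathbf x_{\mathcal C}/\lambda,Z_t,Y_t)$ on each of $k$ other chains. The response is a fixed function of the current query and the i.i.d. sample $(Z_t,Y_t)$. It is unbiased. At most $k+1$ coordinates are noisy, so (18) still holds.

The coordinates in $\mathcal C$ perform exactly their reference run. Outside $\mathcal C$, the gradients of $f_{\mathcal C}$ and $F$ agree. By symmetry, Lemma 1 applies between link $j$ of $\mathcal C$ and link $j$ of each of the other $k$ chains. The counting in Appendix C.4 therefore gives (16) again. This completes the proof of Theorem 3. $\square$

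## D Proofs of the Corollaries

*Proof of Corollary 1.* Let $r=\mathcal R_{\mathsf A}(0)$, so that $\mathcal R_{\mathsf A}(\sigma,2)\ge r$ for every $\sigma$. The assertion $B\ge c$ in Theorem 3 rules out $r=0$. If $r>c_0L\Delta/\log(eT)$, take $\eta=0$, whose risk is at most $2L\Delta$.

Otherwise apply Theorem 3 with $\sigma_0=0$ and $p_0=p=2$. It gives $B\ge c$ and
$$r+\sigma^2/B\le C\log^3(eT)\,\mathcal R_{\mathsf A}(\sigma,2).$$
For $0<\eta\le1/L$, smoothness shows that SGD satisfies
$$\mathbb E[f(\mathbf x_{t+1})\mid\mathscr F_{t-1}]\le f(\mathbf x_t)-\frac\eta2\|\nabla f(\mathbf x_t)\|^2+\frac{L\eta^2\sigma^2}2 .$$
Its risk is therefore at most $2\Delta/(\eta T)+L\eta\sigma^2$. With $\eta=1/(L\max\{1,B\})$, this is at most $Cr+\sigma^2/B$. $\square$

*Proof of Corollary 2.* Apply Theorem 3 with $r=\Lambda r_0$, so that $B=\Lambda B_0$. We have $\nu\ge B_0\Lambda^{-q_0/2}$. This follows from equality in (3) if $B_0>1$, and from $\nu\ge1$ otherwise. Hence
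$$\frac{\nu^{1-2/q}}B\ge\Lambda^{-1-q_0/2}B_0^{-2/q},\qquad\frac B\nu\le\Lambda^{1+q_0/2}.$$
So $\log^3(e+B/\nu)$ is at most $\Lambda$ times a constant depending only on $p_0$. Since $2+q_0/2\le q_0+1$, we obtain (7).

For the upper bound, note that $\lceil B_0\rceil\le2B_0\le T/5$ and apply Theorem 1. $\square$

*Proof of Corollary 3.* For (a), apply Corollary 2 with $\sigma_0=\sigma$ and bounded $\Lambda$. Here
$$r_0\asymp T^{-\frac2{q_0+2}},\qquad\sigma^2B_0^{-2/q}\asymp T^{-\frac{2q_0}{q(q_0+2)}}=T^{-\frac{2p_0(p-1)}{p(3p_0-2)}} .$$
Because $q>q_0$, the second quantity is polynomially larger than both $r_0$ and $\mathcal R_*(\sigma,p)\asymp T^{-2/(q+2)}$. Both bounds in Corollary 2 therefore have this order.

For (b), take $\sigma_0=0$, so that $B_0=1$ and $r_0=L\Delta/T$. In both parts, a polylogarithmic $\Lambda$ changes the terms of (7) only by polylogarithmic factors. $\square$
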